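# OPTIMAL CORESETS FOR SEGMENT CLUSTERING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the size of coresets for fitting $k$ weighted centers to $n$ segments in $\mathbb R^d$ under $r$-log-Lipschitz losses, for every fixed $d$ and $r$. Every input has a weighted set of
$$O\big(2^k\,\epsilon^{-2d/(d+1)}\log n\big)$$
points that approximates all queries, under all such losses at once, within a factor of $1\pm\epsilon$. For $k\ge2$, small $\epsilon$ and large $n$, we prove a lower bound of the same order, already for a single loss. The previous bound was $(k+1)^{O(k)}\epsilon^{-2}\log^2(n/\epsilon)$. We also give a near-linear time construction, whose size has one more term, of lower order in $1/\epsilon$. For powers of the distance in the plane, we show that the optimal size is $2^k\epsilon^{-1}\log n$ up to a factor of $O(\log(1/\epsilon))$.

## 1 INTRODUCTION

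This work asks how many points are needed to summarize a set of low-dimensional segments for clustering.

### 1.1 Segment clustering

Anonymous (2024) tracks objects in video by clustering motion vectors, which are modelled as segments in dimension two or four.

**Definition 1.1.** A *segment* is an affine map $\ell:[0,1]\to\mathbb R^d$, possibly constant. A *query* is a pair $Q=(C,w)$, where $C\subset\mathbb R^d$ is a nonempty set of at most $k$ centers and $w:C\to[0,\infty)$. We write $g_Q(x):=\min_{c\in C}w(c)\|x-c\|$.

**Problem 1 (Segment clustering).** Given a collection $L$ of $n$ segments and a function $h$, find a query that minimizes
$$\operatorname{loss}_h(L,Q):=\sum_{\ell\in L}\int_0^1h\big(g_Q(\ell(x))\big)\,dx .$$

### 1.2 Our approach

We replace the segments by points and split the points into $O(2^k\log n)$ pieces. Each piece is cut into geometric cells, and one point is drawn from each cell. The main difficulty is to add up the errors of the pieces while losing only a constant factor. We show that, for any query, most pieces pay for their own error. The others are few, and can be charged to large sets of points that are at least as expensive, up to a constant.

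### 1.3 Coresets

A coreset is a small weighted point set on which every query has nearly its original loss.

**Previous bound.** The main result of Anonymous (2024) is its Theorem 2.9; see also Denisov et al. (2025). For one given loss and failure probability $\delta$, it constructs a coreset of size
$$(k+1)^{O(k)}\,\epsilon^{-2}\log^2(nk/\epsilon)\,\big(d^*+\log(1/\delta)\big),$$
where $d^*$ is a VC-dimension.

**New bound.** In fixed dimension, Theorem 2.6 improves the dependence of the size on each of $k,\epsilon,n$ and $\delta$, and the loss need not be known in advance. Theorem 2.7 gives the matching lower bound.

## 2 THEORETICAL RESULTS

This section contains the algorithms and the statements. The proofs are in the appendix.

### 2.1 Notation and definitions

**Notations.** Fix an integer $d\ge1$ and a real $r>0$. Constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$, depend only on $d$ and $r$. Point sets are multisets, boxes are axis-parallel, and $\log=\log_2$. We write $\operatorname{osc}_GF:=\max_GF-\min_GF$. Running times refer to the real RAM with the floor, logarithm and bit operations that are standard for quadtrees.

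**Definition 2.1 (Loss).** A *loss* is a non-decreasing function $h:[0,\infty)\to[0,\infty)$ that is $r$-log-Lipschitz, meaning $h(at)\le a^rh(t)$ for all $a\ge1$ and $t\ge0$.

**Definition 2.2 ($(\epsilon,k)$-coreset).** A finite set $S\subset\mathbb R^d$ with weights $\omega:S\to[0,\infty)$ is an *$(\epsilon,k)$-coreset* of $L$ for $h$ if every query $Q$ satisfies
$$\Big|\operatorname{loss}_h(L,Q)-\sum_{p\in S}\omega(p)h(g_Q(p))\Big|\le\epsilon\operatorname{loss}_h(L,Q).$$
It is *universal* if this holds for every loss $h$.

Requiring exactly $k$ centers gives the same notion, since distant centers of large weight can be added to a query.

**Definition 2.3.** Let $B$ be a box of diameter $\lambda$, and let $E\ge1$. A query is *$E$-sparse* around $B$ if, for every integer $l\ge0$, at most $E(l+1)$ of its centers lie within distance $2^l\lambda$ of $B$. It is *$E$-remote* from $B$ if, in addition, no center lies within distance $E^{d+2}\lambda$ of $B$.

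### 2.2 Algorithms

The first algorithm compresses one piece.

> **Algorithm 1: SAMPLE$(P,s)$; see Lemma 2.4.**
>
> **Input:** A point set $P$ and an integer $s\ge2$.
>
> 1. If $d=1$, sort $P$, cut it into consecutive *groups* of $\lceil|P|/s\rceil$ points (the last may be smaller), and go to Line 5.
> 2. Each location of multiplicity at least $|P|/s$ forms a group. Let $P'$ be the remaining points.
> 3. Enclose $P'$ in a half-open cube. The *rank* of a dyadic subcube $\square$ is $\lfloor s|P'\cap\square|/|P|\rfloor$.
> 4. Process cubes recursively, starting with the enclosing one. If $\square$ has rank $0$, declare it a *cell*. Otherwise, let $\square'$ be its smallest dyadic subcube of the same rank, declare $\square\setminus\square'$ a cell if it is nonempty, and process the $2^d$ children of $\square'$. The points of $P'$ in each cell form a group.
> 5. From each nonempty group $G$, independently draw a uniform point $x_G$. Return these points with weights $|G|$.

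The error of the output on a function $F$ is
$$\operatorname{err}_P(F):=\Big|\sum_G|G|F(x_G)-\sum_{p\in P}F(p)\Big|.$$
It is zero if $|P|\le s$ or if $F$ is constant on $P$. The next lemma is proved in Appendix C.

**Lemma 2.4.** *Let $\Lambda\ge1$ and $\eta(s):=s^{-(d+1)/(2d)}+s^{-(d+2)/(2d)}\sqrt\Lambda$. With probability at least $1-e^{-\Lambda}$, the following hold for all boxes $B\supseteq P$, all $E\ge1$, all losses $h$ and all queries $Q$, with $f=h\circ g_Q$.*

*(i) If $Q$ is $E$-sparse around $B$, then $\operatorname{err}_P(f)\lesssim E\,\eta(s)\,|P|\max_Pf$.*

*(ii) If $Q$ is $E$-remote from $B$, then $\operatorname{err}_P(f)\lesssim\eta(s)\sum_{p\in P}f(p)$.*

*If $d\ge2$ and only $h(t)=t^r$ is considered, one may take $\eta(s):=s^{-(d+2)/(2d)}(\log s+\sqrt\Lambda)$ instead.*

**Overview of Algorithm 2.** The second algorithm extracts pieces. It grows a binary tree, and trims the extreme points at each node before splitting. Nodes near the root are few, so they can afford larger pieces. Put $b:=(d+1)(d+2)+3$.

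> **Algorithm 2: PEEL$(X,m)$; see Lemma 2.5.**
>
> **Input:** A point set $X$ and an integer $m\ge1$.
>
> Each node $v$ has a height, a point set $X_v$ and a box $B_v\supseteq X_v$. The root has height $k+1$, the set $X$ and its bounding box. A node $v$ of height $j$ is processed as follows.
>
> 1. If $j=0$, declare the points of $X_v$ *left over* and stop.
> 2. For each of the $2d$ directions $\pm e_i$ in turn, remove the $mj^b$ remaining points that are farthest in that direction (all of them, if fewer remain). Output them as a *piece* of $v$.
> 3. If the remaining points occupy at most one location, output them as one more piece and stop.
> 4. Let $\Delta_v$ be the length of a longest side of the bounding box of the remaining points. Bisect that side. Create two children of height $j-1$, whose boxes are the two closed halves. Distribute the remaining points to them, with ties going to the lower half.

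Empty pieces are ignored. The next lemma is proved in Appendix D.

**Lemma 2.5.** *There is a constant $A\ge1$ with the following property. For every query $Q$, each node $u$ can be given a positive integer type, at least its height, so that Claims (i)–(iii) hold.*

*(i) If $u$ has type $j$, then $Q$ is $Aj$-sparse around $B_u$.*

*(ii) For all but $O(j^{b-3})$ nodes $u$ of type $j$, the query $Q$ is $Aj$-remote from $B_u$.*

*(iii) If the type $j$ of $u$ exceeds its height, then at least $mj^b$ points $q\in X$ satisfy $\max_{B_u}g_Q\lesssim g_Q(q)$.*

The last algorithm combines the first two.

> **Algorithm 3: CORESET$(L,k,\epsilon,s)$; see Theorem 2.6.**
>
> 1. Set $M:=\lceil6k(5k)^r/\epsilon\rceil$ and $X:=\{\ell((i-\frac12)/M):\ell\in L,\ 1\le i\le M\}$.
> 2. For $m=s,2s,4s,\dots$, until $X$ is empty, run PEEL$(X,m)$ and replace $X$ by the left-over points.
> 3. For every piece $P$, run SAMPLE$(P,si^{4b})$ independently, where $i$ is the height of its node.
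> 4. Return the union of the samples, with all weights divided by $M$.

Our main theorem is proved in Appendix E.

**Theorem 2.6.** *Let $L$ consist of $n\ge2$ segments in $\mathbb R^d$, let $k\ge1$, and let $\epsilon,\delta\in(0,1/10]$. For a sufficiently large constant $c_0$, put*
$$\Lambda_0:=k+\log\frac{\log n}{\delta},\qquad s:=\Big\lceil c_0\Big(\epsilon^{-\frac{2d}{d+1}}+(\Lambda_0/\epsilon^{2})^{\frac d{d+2}}\Big)\Big\rceil .$$
*Then Algorithm 3 satisfies Claims (i)–(iv).*

*(i) With probability at least $1-\delta$, the output is a universal $(\epsilon,k)$-coreset of $L$.*

*(ii) The output has $O(2^ks\log n)$ points.*

*(iii) The running time is $O(kN\log N)$, where $N=nM=O(nk^{r+1}/\epsilon)$.*

*(iv) With $s:=\lceil c_0\epsilon^{-2d/(d+1)}\rceil$ instead, the algorithm succeeds with positive probability. Hence every $L$ has a universal $(\epsilon,k)$-coreset of size $O(2^k\epsilon^{-2d/(d+1)}\log n)$.*

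**Optimality.** Claim (iv) cannot be improved, even by using points outside the segments. The next two theorems are proved in Appendix F.

**Theorem 2.7.** *There are a loss $h^*$ and a constant $\epsilon_0>0$ such that the following holds whenever $k\ge2$, $\epsilon\le\epsilon_0$ and $n\ge4^k\epsilon^{-2d-2}$. For some $n$ segments in $\mathbb R^d$, every $(\epsilon,k)$-coreset for $h^*$ has $\Omega(2^k\epsilon^{-2d/(d+1)}\log n)$ points.*

**Powers of the distance.** Sums of distances and of squared distances admit smaller coresets.

**Theorem 2.8.** *Let $h(t)=t^r$ and $d\ge2$. Every collection of $n\ge2$ segments has an $(\epsilon,k)$-coreset for $h$ of size $O\big(2^k(\epsilon^{-1}\log\frac1\epsilon)^{2d/(d+2)}\log n\big)$. In the parameter range of Theorem 2.7, some inputs require $\Omega(2^k\epsilon^{-1}\log n)$ points.*

## 3 DISCUSSION

The closest earlier results, and the ideas taken from them, are as follows.

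**Segments.** The reduction to evenly spaced points is due to Anonymous (2024) and Denisov et al. (2025). Appendix B gives a short proof of the version we need. Our contribution is the compression that follows it.

**Weighted centers.** Both papers compress the points by the method of Feldman & Schulman (2012), whose total sensitivity bound is $(k+1)^{O(k)}\log N$. Inserting that bound into the framework of Braverman et al. (2016) gives size $(k+1)^{O(k)}\epsilon^{-2}\log N\log\log N$ for constant $d$ and $\delta$. Theorem 2.6 improves on this too. Har-Peled (2006) gave separate lower bounds for weighted centers on a line, one exponential in $k$ and one of order $\epsilon^{-1}\log n$. Our hard instance uses the same kinds of hierarchy and geometric multiplicities, arranged so that the factors multiply.

**Fewer than $\epsilon^{-2}$ points.** The exponent $2d/(d+1)$, stratified sampling and Fourier lower bounds are classical in the discrepancy of balls; see Matoušek (1999). For one center and power losses, Braverman et al. (2022) obtained this exponent up to logarithms. Huang et al. (2023) obtained $\tilde O(\sqrt d/\epsilon)$ for the 1-median. Chakraborty et al. (2026) go below $\epsilon^{-2}$ for unweighted centers, under assumptions on the data distribution.

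**Trees and peeling.** Algorithm 2 is a trimmed version of the fair-split tree of Callahan & Kosaraju (1995), and we reuse their packing argument. Cells that are differences of two cubes come from Arya et al. (1998). Charging points to layers that were peeled earlier appears in Varadarajan & Xiao (2012).

# APPENDIX

## A FUTURE WORK AND CONCLUSION

Theorems 2.6 and 2.7 settle the worst-case size in fixed dimension, in the stated range. Three limitations remain.

- The constants grow rapidly with $d$, and we claim no improvement when $d$ is unbounded.
- Coresets of size $O(2^k\epsilon^{-2d/(d+1)}\log n)$ always exist. Our fast algorithm is guaranteed to reach this size with probability $1-\delta$ only when $\Lambda_0\lesssim\epsilon^{-2/(d+1)}$.
- For powers of the distance and $d\ge3$, the two exponents in Theorem 2.8 do not match.

## B FROM SEGMENTS TO POINTS

**Lemma B.1.** *The points of Line 1 of Algorithm 3, with weights $1/M$, form a universal $(\epsilon/3,k)$-coreset of $L$.*

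*Proof.* It suffices to treat one segment $\ell$. Let $f=h\circ g_Q$, let $\lambda$ be the length of $\ell$, and let $T$ be the maximum of $g_Q$ on $\ell$, attained at $p$. We may assume $\lambda,T>0$, as otherwise $f$ is constant on $\ell$.

For each center $c$, the set $\{x:w(c)\|x-c\|<T/(5k)\}$ is a ball of radius $\rho\le\|p-c\|/(5k)$. If it meets the segment, then $5k\rho\le\lambda+\rho$. So it covers at most a $1/(2k)$ fraction of the segment. Hence $g_Q\ge T/(5k)$ on at least half of the segment, and
$$h(T)\le2(5k)^r\int_0^1f(\ell(x))\,dx .$$

Each set $\{x\in[0,1]:f(\ell(x))\le y\}$ is a union of at most $k$ intervals. The midpoint rule therefore estimates its measure within $k/M$. Integrating over $y\in[0,h(T)]$ bounds the error by $kh(T)/M\le\frac\epsilon3\int_0^1 f(\ell(x))\,dx$. □

## C ANALYSIS OF ALGORITHM 1

**Size and time.** For $d=1$ there are at most $s$ groups. Let $d\ge2$. Rank is superadditive over disjoint subcubes, and sufficiently small cubes have rank $0$. So $\square'$ exists and is unique. Its children have smaller ranks, whose sum is at most its own. By induction, a cube of rank $q\ge1$ produces at most $2q-1$ cubes $\square'$. Thus there are $O(s)$ groups, and each group of Line 4 has fewer than $|P|/s$ points. The groups can be read off a compressed quadtree, which is built in $O(|P|\log(2|P|))$ time (Har-Peled, 2011, Chapter 2).

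A cell $\Gamma$ is its *outer cube* $\square$, with at most one proper dyadic subcube removed. Therefore
$$\operatorname{vol}(\Gamma\cap\square_0)\ge\tfrac12\operatorname{vol}(\square_0)\quad\text{for every dyadic }\square_0\subseteq\square\text{ that meets }\Gamma.\tag{1}$$

### C.1 The oscillation of one center

**Lemma C.1.** *Let $\phi:[0,\infty)\to[0,1]$ be non-decreasing, with $\phi(t')-\phi(t)\le r\ln(t'/t)$ for $0<t\le t'$. Let $F(x)=\phi(\|x-c\|)$. Then*
$$\sum_G(\operatorname{osc}_GF)^d\lesssim\operatorname{osc}_PF.$$

*Proof.* Put $\theta=\operatorname{osc}_PF$, and clip $\phi$ to the interval $[\min_PF,\max_PF]$. A level $y$ *splits* $G$ if $\min_GF\le y<\max_GF$. The levels that split $G$ have measure $\operatorname{osc}_GF$. If $y$ splits a group, then $\{p\in P:F(p)\le y\}$ is the intersection of $P$ with a closed ball about $c$, of some radius $t\ge0$. For $d=1$, such a ball splits at most two groups, and the lemma follows.

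Let $d\ge2$. Call a cell *near* if its outer cube satisfies $\operatorname{dist}(c,\square)\le\operatorname{diam}\square$, and *far* otherwise.

**Near cells.** Each level splits the groups of $O(1)$ near cells. This is clear if $t=0$, since the cells are disjoint. If $t>0$, a split near cell has $t<2\operatorname{diam}\square$ and has a point within distance $t$ of $c$. Apply (1) to the dyadic cube of diameter in $(t/4,t/2]$ that contains this point. It shows that the cell occupies volume $\Omega(t^d)$ within distance $2t$ of $c$, and disjointness gives the claim. Integrating over the levels, the oscillations of the near cells sum to $O(\theta)$. So do their $d$-th powers.

**Far cells.** Let $\psi(y)=\frac{d}{dy}\phi(e^y)$, so that $0\le\psi\le r$ and $\int\psi\le\theta$. Let $\mathcal M\psi$ be its uncentered Hardy–Littlewood maximal function. Consider a far cell $\Gamma$ with group $G$, and the interval $I=\{\ln\|x-c\|:x\in\square\}$. For every $x\in\Gamma$ we have $|I|\le2\operatorname{diam}\square/\|x-c\|$, and hence
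$$\operatorname{osc}_GF\le\int_I\psi\le\frac{2\operatorname{diam}\square}{\|x-c\|}\,\mathcal M\psi(\ln\|x-c\|).$$
Raise this to the power $d$ and average over $x\in\Gamma$. By (1), $\operatorname{vol}\Gamma\gtrsim(\operatorname{diam}\square)^d$. Summing over the disjoint far cells gives
$$\sum_{\text{far}}(\operatorname{osc}_GF)^d\lesssim\int_{\mathbb R^d}\frac{\mathcal M\psi(\ln\|x-c\|)^d}{\|x-c\|^d}\,dx\lesssim\int_{\mathbb R}(\mathcal M\psi)^d\lesssim\int_{\mathbb R}\psi^d\lesssim\theta,$$
where the second step uses polar coordinates, and the third is the maximal inequality in $L^d(\mathbb R)$. □

### C.2 The sampling error

We use four standard facts.

- **(F1)** Any $p\ge q$ polynomials of bounded degree in $q$ real variables have $(O(p/q))^q$ sign patterns (Pollack & Roy, 1993).
- **(F2)** The non-decreasing vectors in $[0,1]^q$ have a Euclidean $y$-net of size $\exp(O(\sqrt q/y))$ (van der Vaart & Wellner, 1996, Theorem 2.7.5).
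- **(F3)** Let $V$ be a set of vectors of norm at most $\sigma$, with Euclidean covering numbers $\mathcal N(y)$. For uniform signs $\xi$, Dudley's inequality gives $\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|\lesssim\int_0^\sigma\sqrt{\log(2\mathcal N(y))}\,dy$ (ibid., Corollary 2.2.8).
- **(F4)** Let $Z=\sup_F\sum_iY_{i,F}$, where the vectors $(Y_{i,F})_F$ are independent. Suppose that $Y_{i,F}$ lies in a fixed interval of length $l_{i,F}$, and that $\sum_il_{i,F}^2\le\sigma^2$ for all $F$. Then $\Pr(Z\ge\mathbb EZ+y)\le e^{-y^2/(2\sigma^2)}$ (Massart, 2000, Theorem 9).

Our function classes are bounded subsets of $\mathbb R^P$, so all suprema can be approximated by finite ones. Put $\sigma(F)^2:=\sum_G(\operatorname{osc}_GF)^2$.

**Lemma C.2.** *Let $d\ge2$ and $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$, the following holds for all $J\ge1$. If $F=\phi\circ g_Q$ maps $P$ to $[0,1]$, where $\phi$ is non-decreasing and $Q$ has at most $J$ centers, then*
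$$\frac{s}{|P|}\operatorname{err}_P(F)\lesssim1+s^{1/4}\sigma(F)^{1/2}+\sigma(F)\sqrt{J\log s+\Lambda}.\tag{2}$$
*If only the functions $\phi(t)=\min\{a,t^r\}$ with $a\in[0,1]$ are considered, the middle term can be omitted.*

*Proof.* Fix $J$ and $\sigma$. Let $Z$ be the supremum of the left side of (2) over the functions with $\sigma(F)\le\sigma$. Only the groups of Line 4 contribute, and they have $a_G:=s|G|/|P|\le1$. Take an independent copy $(x'_G)$ of the sample and uniform signs $\xi_G$. By symmetrization,
$$\mathbb EZ\le\mathbb E\sup_F\Big|\sum_G\xi_Ga_G\big(F(x_G)-F(x_G')\big)\Big|.\tag{3}$$

Condition on the $O(s)$ sampled points. The order of the values of $g_Q$ on them is determined by the signs of the polynomials
$$w(c)^2\|x-c\|^2-w(c')^2\|x'-c'\|^2 .$$
There are $O(s^2J^2)$ of these, in the $J(d+1)$ parameters of $Q$. So there are $s^{O(J)}$ orders, by (F1) if $J\le s$ and trivially otherwise. For each order, (F2) applies to the values of $F$. The coefficient vector in (3) is an $O(1)$-Lipschitz function of these values, and has norm at most $\sigma$. By (F3),
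$$\mathbb EZ\lesssim\int_0^\sigma\sqrt{J\log s+\sqrt s/y}\,dy\lesssim\sigma\sqrt{J\log s}+s^{1/4}\sigma^{1/2}.$$

For $\phi(t)=\min\{a,t^r\}$, round the sampled values of $F$ down to multiples of $1/s$. The result is determined by $\lfloor sa\rfloor$ and by the signs of $w(c)^2\|x-c\|^2-(i/s)^{2/r}$ for $0\le i\le s$. So there are $s^{O(J)}$ results. Keeping one function for each changes (3) by $O(1)$. Then (F3) gives $\mathbb EZ\lesssim1+\sigma\sqrt{J\log s}$.

In both cases, (F4) gives $Z\le\mathbb EZ+c\sigma\sqrt{J\log s+\Lambda}$, except with probability $e^{-c^2(J\log s+\Lambda)/2}$. Take a union bound over all $J\ge1$ and the $O(\log s)$ powers of two $\sigma$ between $s^{-1/2}$ and $O(\sqrt s)$. For a large constant $c$, the total failure probability is at most $e^{-\Lambda}$. This proves (2) when $\sigma(F)\ge s^{-1/2}$. Otherwise, the left side of (2) is at most $\sum_G\operatorname{osc}_GF\lesssim\sqrt s\,\sigma(F)\le1$. □

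### C.3 Proof of Lemma 2.4

We may assume that $f$ is not constant on $P$, and scale $h$ so that $\max_Pf=1$. Let $\lambda=\operatorname{diam}B$, and put
$$K:=\sum_{c\in C}\min\{1,\lambda/\operatorname{dist}(c,B)\}.$$
If $Q$ is $E$-sparse, then $K\lesssim\sum_{l\ge0}E(l+1)2^{-l}\lesssim E$. If it is $E$-remote, only the terms with $2^l\ge E^{d+2}$ occur, so $K\lesssim E\cdot E^{-(d+2)/2}=E^{-d/2}$.

On $P$ we have $f=\min_cF_c$, where $F_c(x)=\min\{1,h(w(c)\|x-c\|)\}$. Each $F_c$ satisfies the hypothesis of Lemma C.1, because $1-(t/t')^r\le r\ln(t'/t)$. In particular, $\operatorname{osc}_PF_c\le\min\{1,r\lambda/\operatorname{dist}(c,B)\}$. The oscillation of a minimum is at most the largest oscillation of its terms. Hence every minimum $F$ of some of the $F_c$ and a constant satisfies
$$\sum_G(\operatorname{osc}_GF)^d\lesssim K.\tag{4}$$
For $d=1$, this gives $\operatorname{err}_P(f)\lesssim K|P|/s$.

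Let $d\ge2$. For each center farther than $s\lambda$ from $B$, replace $F_c$ by the constant $\min_PF_c$. The resulting minimum $F$ differs from $f$ by at most $r/s$ on $P$. It is either constant or of the form $\min\{a,h\circ g_{Q'}\}$, where $a\le1$ and $Q'$ has $J\lesssim E\log s$ centers. By (4) and Hölder's inequality, $\sigma(F)\lesssim K^{1/d}s^{1/2-1/d}$. Lemma C.2 now gives
$$\frac{\operatorname{err}_P(f)}{|P|}\lesssim\frac1s+K^{\frac1{2d}}s^{-\frac{d+1}{2d}}+K^{\frac1d}\sqrt E\;s^{-\frac{d+2}{2d}}\big(\log s+\sqrt\Lambda\big).$$
For $h(t)=t^r$, the scaling of $h$ can be absorbed into the weights, and the middle term is absent.

Recall that $\log s\lesssim s^{1/(2d)}$. In every dimension, $\operatorname{err}_P(f)/|P|$ is thus $O(E\eta(s))$ for sparse queries and $O(\eta(s))$ for remote ones. For a remote query, $g_Q$ varies by a factor of at most $2$ on $B$. So $|P|\max_Pf\le2^r\sum_Pf$, which completes Claim (ii). □

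## D ANALYSIS OF ALGORITHM 2

Fix a query. Write $\lambda_v=\operatorname{diam}B_v$ and $\gamma=1/(12\sqrt d)$. The boxes along any path from the root are nested.

Let $u$ be a child of $v$. Its *guard* $W_u$ is the piece that was trimmed at $v$ along the bisected axis, at the end opposite to $u$. If $v$ has height $j$, then $|W_u|=mj^b$. Moreover,
$$W_u\subseteq B_v,\qquad\operatorname{dist}(W_u,B_u)\ge\Delta_v/2\ge6\gamma\lambda_u>0.\tag{5}$$

A center $c$ *blocks* $u$ if $\operatorname{dist}(c,W_u)\le\gamma\operatorname{dist}(c,B_u)$. A node is *saturated* if every non-root node on its path from the root, itself included, is blocked by some center. In particular, the root is saturated. The *type* of a node is the height of the last saturated node on its path from the root.

**Lemma D.1.** *Let $u$ be a child of $v$.*

*(i) If no center blocks $u$, then $\max_{B_u}g_Q\lesssim\min_{W_u}g_Q$.*

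*(ii) If $c$ blocks $u$, then $\operatorname{dist}(c,B_u)\ge4\gamma\lambda_u$ and $\operatorname{dist}(c,B_v)\le2\gamma\lambda_v$.*

*Proof.* For a center $c$, put $D=\operatorname{dist}(c,B_u)$.

(i) Let $p\in B_u$ and $q\in W_u$. We have $D\le\|q-c\|/\gamma$, and (5) gives $6\gamma\lambda_u\le\|q-c\|+D$. Hence $\|p-c\|\le D+\lambda_u\lesssim\|q-c\|$. Multiply by $w(c)$ and minimize over $c$.

(ii) By (5), $6\gamma\lambda_u\le(1+\gamma)D$, which gives the first bound. Both $W_u$ and $B_u$ lie in $B_v$, so $D\le\gamma D+\lambda_v$. Therefore $\operatorname{dist}(c,B_v)\le\gamma D\le2\gamma\lambda_v$. □

**Lemma D.2.** *No center blocks two nodes on one path from the root. If $v$ is saturated and has height $j$, then $j\ge1$, and the following hold for all $p\in B_v$, $t>0$ and $R\ge2$.*

*(i) At most $j+O(\log R)$ centers satisfy $t\le\|p-c\|\le Rt$.*

*(ii) At most $j+O(\log R)$ centers lie within distance $R\lambda_v$ of $B_v$.*

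*Proof.* Suppose that $c$ blocks $u$ and that $c'$ blocks a proper descendant of $u$. Put $D=\operatorname{dist}(c,B_u)>0$. Lemma D.1(ii) gives $\operatorname{dist}(c',B_u)\le2\gamma\lambda_u\le D/2$. So for every $p\in B_u$,
$$\|c-c'\|\ge D/2\gtrsim D+\lambda_u\ge\|p-c\|.\tag{6}$$
In particular, $c\ne c'$.

Choose a blocker for each of the $k+1-j$ non-root nodes on the path to $v$. They are distinct, so $j\ge1$, and fewer than $j$ centers are not chosen. By (6), the chosen centers with $t\le\|p-c\|\le2t$ are $\Omega(t)$-separated, so there are $O(1)$ of them. This proves (i). Every chosen center is at distance at least $4\gamma\lambda_v$ from $p$, so (ii) follows in the same way. □

The next lemma removes the dependence on $k$ from our count.

**Lemma D.3.** *The saturated nodes of height $j$ lie in $O(1)$ subtrees, each rooted at a saturated node of height $O(j)$.*

*Proof.* Let $V$ be the set of these nodes, and assume $|V|\ge2$. Choose $p_v\in X_v$ for each $v\in V$; these points are distinct. Let $p,p'$ be a farthest pair among them, at distance $\rho$. Every center is at distance at least $\rho/2$ from $p$ or from $p'$. Applying Lemma D.2(i) at both points gives
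$$\#\{c:\|c-p\|\le(1+2\sqrt d)\rho\}\le2j+O(1).\tag{7}$$

For $v\in V$, let $a(v)$ be its highest proper ancestor with $\Delta_{a(v)}\le\rho$, or $v$ itself if there is none. The nodes $a(v)$ are saturated. All their proper ancestors have $\Delta>\rho$. Since the nodes of $V$ have equal height, no $a(v)$ is a proper ancestor of another.

**Number of subtrees.** The *region* of a node is the intersection of the halfspaces chosen on its path, with the tie rule of Line 4. The regions of the distinct nodes $a(v)$ are disjoint, and each has a point within distance $\rho$ of $p$. Each is a product of intervals of length at least $\rho/2$. Indeed, the last split along any axis keeps half of a side longer than $\rho$, and an axis that was never split is unbounded. So each region occupies volume $\Omega(\rho^d)$ within distance $(1+\sqrt d)\rho$ of $p$. There are therefore $O(1)$ of them.

**Heights.** Suppose $a(v)\ne v$, and let $u$ be the child of $a(v)$ on the path to $v$. Then $p_v\in B_u$ and $\lambda_u\le\sqrt d\rho$. The nodes below $u$ on this path have distinct blockers. By Lemma D.1(ii), these lie within distance $2\gamma\lambda_u$ of $B_u$, so they are counted in (7). Hence $a(v)$ has height at most $3j+O(1)$. □

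**Lemma D.4.** *Let $a$ be a node of height $j\ge1$, let $c\in\mathbb R^d$, and let $R\ge1$. The subtree of $a$ has $O(j^{d+1}R^d)$ nodes $u$ with $\operatorname{dist}(c,B_u)\le R\lambda_u$.*

*Proof.* Call a step from a node to a child *wrong* if the bisecting hyperplane, with the tie rule, sends $c$ to the other child. After a wrong step along axis $i$, all later boxes lie on one side of the hyperplane $x_i=c_i$. A second wrong step along that axis, taken at a node $v$, therefore leads to a box at distance at least $\Delta_v/2$ from $c$. Any node $u$ that is counted after this step has $\lambda_u\ge\Delta_v/(2R)$.

Since a longest side is always bisected, $\Delta$ drops by a factor of at least two every $d$ levels. So $u$ is at most $d\log R+O(1)$ levels below $v$.

The path from $a$ to a counted node thus consists of a prefix with at most $d$ wrong steps, followed by at most $d\log R+O(1)$ further steps. A prefix is determined by its length and the positions of its wrong steps. There are $O(j^{d+1})$ prefixes, and each has $O(R^d)$ continuations. □

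*Proof of Lemma 2.5.* Let $u$ have type $j$, and let $v$ be the saturated node of height $j$ on its path. Since $B_u\subseteq B_v$, Lemma D.2(ii) gives Claim (i), for a suitable $A\ge2$.

If $u\ne v$, the child of $v$ on the path to $u$ is not blocked. Its guard has $mj^b$ points, so Lemma D.1(i) gives Claim (iii).

For Claim (ii), put $R=(Aj)^{d+2}$. All nodes of type $j$ lie in the $O(1)$ subtrees of Lemma D.3. Consider one of them, with root $a$. If $Q$ is not $Aj$-remote from $B_u$, then some center is within distance $R\lambda_u$ of $B_u$, and so within distance $R\lambda_a$ of $B_a$. By Lemma D.2(ii) there are $O(j)$ such centers. By Lemma D.4, they account for
$$O(j\cdot j^{d+1}R^d)=O\big(j^{(d+1)(d+2)}\big)=O(j^{b-3})$$
nodes. □

## E ANALYSIS OF ALGORITHM 3

*Proof of Theorem 2.6.* Let $X_0$ be the set of $N=nM$ points of Line 1. Call each run of PEEL a *round*.

**Size and time.** Once $m\ge N$, the root removes all points. Since $s\ge1/\epsilon$, there are $O(\log(nk))$ rounds. Each round has $O(2^k)$ pieces, and contributes
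$$O\Big(\sum_{i=1}^{k+1}2^{k+1-i}\,s\,i^{4b}\Big)=O(2^ks)$$
points. This proves Claim (ii) if $n\ge k$. If $n<k$, the output has at most $N=O(k^{r+2}/\epsilon)=O(2^ks)$ points.

With linear-time selection, a round takes $O(kN)$ time. The pieces are disjoint, so the calls to SAMPLE take $O(N\log N)$ time in total. This proves Claim (iii).

**Error.** Suppose that the conclusion of Lemma 2.4 holds for every piece, with a common $\Lambda$. Fix $f=h\circ g_Q$ and write $\eta=\eta(s)$. We show that
$$\sum_P\operatorname{err}_P(f)\lesssim\eta\sum_{p\in X_0}f(p).\tag{8}$$

Let $f^*(y)$ be the $y$-th largest value of $f$ on $X_0$, with $f^*(y)=0$ for $y>N$. Grouping the sorted values into dyadic blocks shows that, for every integer $y\ge1$,
$$\sum_{l\ge0}2^ly\,f^*(2^ly)\le2\sum_{p\in X_0}f(p).\tag{9}$$

Pieces that occupy one location have no error. Neither do the other pieces of the first round, since $si^b\le si^{4b}$. Consider any other piece $P$. Let it come from the round with parameter $m$, at a node $u$ of height $i$ and type $j\ge i$. Then $|P|\le mi^b$ and $\eta(si^{4b})\lesssim i^{-2b}\eta$.

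If $Q$ is $Aj$-remote from $B_u$, Lemma 2.4(ii) gives $\operatorname{err}_P(f)\lesssim\eta\sum_Pf$. The sum of these errors is within the bound (8). Otherwise, Lemmas 2.4(i) and 2.5(i) give
$$\operatorname{err}_P(f)\lesssim\eta\,j\,i^{-b}\,m\max_Pf .$$

*Case 1: $i<j$.* Lemma 2.5(iii) and the log-Lipschitz property give $\max_Pf\lesssim f^*(mj^b)$. So the error is $O(\eta\,j\,m f^*(mj^b))$.

*Case 2: $i=j$.* Each point of $P$ was left over in the previous round, at a node of height $0$ and positive type. Lemma 2.5(iii) for that round gives $\max_Pf\lesssim f^*(m/2)$. So the error is $O(\eta\,j^{1-b}m f^*(m/2))$.

By Lemma 2.5(ii), each round has $O(j^{b-3})$ pieces of type $j$ in these two cases. Their total error is therefore at most a constant times
$$\eta\sum_{j\ge1}j^{-2}\sum_{m=2s,4s,\dots}\Big(mj^bf^*(mj^b)+mf^*(m/2)\Big).$$
By (9), this proves (8).

**Probability.** The pieces are deterministic, and there are $O(2^k\log(nk))$ of them. For a suitable $\Lambda=O(\Lambda_0)$, a union bound shows that all of them satisfy Lemma 2.4 with probability at least $1-\delta$. For large $c_0$, our choice of $s$ makes the relative error in (8) at most $\epsilon/3$. With Lemma B.1, this proves Claim (i).

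For Claim (iv), take $\Lambda=1$, so that $\eta\le2s^{-(d+1)/(2d)}$. Each piece succeeds with probability at least $1-1/e$, independently of the others. So all of them succeed with positive probability, and the same conclusion follows. □

## F LOWER BOUNDS AND POWER LOSSES

### F.1 One loss that contains the others

**Lemma F.1.** *There is a loss $h^*$ such that every $(\epsilon,k)$-coreset for $h^*$ is also one for every continuous loss $h$ that vanishes exactly at $0$.*

*Proof.* Consider the continuous piecewise linear functions on compact intervals, with rational endpoints and breakpoints, and with slopes in $\{0,r\}$. Up to additive constants, there are countably many. Let $H(y)=ry$ for $y\le0$, and extend $H$ continuously by concatenating translates of all their graphs. Put $h^*(t)=e^{H(\ln t)}$ and $h^*(0)=0$. This is a loss.

The function $y\mapsto\ln h(e^y)$ is non-decreasing and $r$-Lipschitz. On $[-i,i]$, it is within $1/i$ of one of the listed functions. So there are $a_i,w_i>0$ such that $a_ih^*(w_it)\to h(t)$ for every $t\ge0$. Apply the coreset inequality with all query weights multiplied by $w_i$, multiply it by $a_i$, and pass to the limit. Dominated convergence applies because the functions are monotone. □

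### F.2 One hard block

Let $U$ be the ball of radius $8+\sqrt d$ about the origin. A *test* is a function $x\mapsto\psi(\|x-c\|)$, where $\|c\|\le4$ and $\psi$ is 1-Lipschitz and vanishes outside $[1,4]$. We use three more standard facts.

- **(F5)** The Fourier transform of a smooth density on the unit sphere is $O((1+\|\zeta\|)^{-(d-1)/2})$ at frequency $\zeta$ (Stein, 1993, Chapter VIII).
- **(F6)** A convex 1-Lipschitz function of independent uniform signs deviates from its mean by more than $y$ with probability $O(e^{-\Omega(y^2)})$ (Talagrand, 1995).
- **(F7)** The functions on $[0,1]^d$ whose derivatives of order at most $2d$ are bounded by $m\ge1$ have a 1-net in the supremum norm of size $\exp(O(\sqrt m))$. This is the Kolmogorov–Tikhomirov bound (van der Vaart & Wellner, 1996, Theorem 2.7.1).

**Lemma F.2.** *Fix a constant $A_0\ge1$. For all sufficiently small $\epsilon$, there are an integer $M_0\le\epsilon^{-d-1}$ and a set $Y\subset[-\frac12,\frac12]^d$ of at most $M_0$ points with the following property. Let $\nu$ give mass $2/M_0$ to each point of $Y$. Let $\mu$ be a finitely supported nonnegative measure on $U$ of mass at most $A_0$. If $|\int F\,d(\nu-\mu)|\le A_0\epsilon$ for every test $F$, then $\mu$ has $\Omega(\epsilon^{-2d/(d+1)})$ atoms.*

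*Proof.* Let $A_1$ be a large constant, to be chosen last. Let $\rho$ be the smallest reciprocal of a positive integer with $\beta:=\rho^{(d+1)/2}\ge A_1\epsilon$. Put $q=\rho^{-d}$, which is of order $(A_1\epsilon)^{-2d/(d+1)}$. Divide $[-\frac12,\frac12]^d$ into $q$ cubes $\square_a$ of side $\rho$, and extend this grid to $\mathbb R^d$. For $\xi\in\{\pm1\}^q$, define the density
$$p_\xi:=\sum_{a=1}^q(1+\xi_a)\mathbf 1_{\square_a}.$$

Fix a function $\chi$ that equals $1$ on $[-2\sqrt d,2\sqrt d]$ and is the $d$-th derivative of a smooth compactly supported function. Put $\kappa_t(x)=\chi((\|x\|-t)/\rho)$. Fix a smooth radial probability density on the unit ball, and let $\varphi$ be its rescaling to radius $\rho$. Define the seminorm
$$\|u\|_*:=\int_{\|c\|\le4}\int_2^3|(\kappa_t*u)(c)|\,dt\,dc .$$

**Step 1: $\|u\|_*\lesssim\beta\|u\|_2$.** In polar coordinates,
$$\widehat{\kappa_t}(\zeta)=\int\chi\Big(\frac{y-t}\rho\Big)H_\zeta(y)\,dy,\qquad H_\zeta(y)=y^{d-1}\int_{S^{d-1}}e^{-iy\langle\zeta,z\rangle}dz .$$
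By (F5), $|H_\zeta^{(l)}(y)|\lesssim(1+\|\zeta\|)^{l-(d-1)/2}$ for $y\in[1,4]$ and $0\le l\le d$. If $\|\zeta\|\ge1/\rho$, the case $l=0$ gives $|\widehat{\kappa_t}(\zeta)|\lesssim\beta$. Otherwise, $d$ integrations by parts give $|\widehat{\kappa_t}(\zeta)|\lesssim\rho^{d+1}(1+\|\zeta\|)^{(d+1)/2}\lesssim\beta$. Plancherel's theorem and Cauchy–Schwarz finish the step.

**Step 2: a random density is far from any fixed function.** Fix $u\in L^2$, and let $\Phi(\xi)=\|\varphi*p_\xi-u\|_*$ for uniform $\xi$. For given $(c,t)$, the integrand is the absolute value of a constant plus $\sum_a\xi_av_a$, where $v_a=(\kappa_t*\varphi*\mathbf 1_{\square_a})(c)$.

If $\square_a$ meets the sphere of radius $t$ about $c$, then $v_a=\rho^d$, by the choice of $\chi$. If $|\|c\|-t|\le1/4$, this sphere meets $\Omega(\rho^{1-d})$ of the $q$ cubes. Adding a constant to a symmetric random variable cannot decrease its mean absolute value. So Khintchine's inequality gives $\mathbb E\Phi\gtrsim\rho^d\rho^{(1-d)/2}=\beta$.

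The function $\Phi$ is convex on $\mathbb R^q$, and by Step 1 it is $O(\beta/\sqrt q)$-Lipschitz. By (F6), there are constants $c_1,c_2>0$ such that
$$\Pr(\Phi\le c_1\beta)\lesssim e^{-c_2q}.\tag{10}$$

**Step 3: sparse measures have a small net.** Let $\theta\in(0,1)$. Consider all measures $\mu$ on $U$ with mass at most $A_0$ and at most $\theta q$ atoms. For each grid cube of positive mass, put $m_a=\lceil q\mu(\square_a)\rceil$. Then $\sum_am_a\le(A_0+1)q$. Only $O(q)$ grid cubes meet $U$. So the occupied cubes and the integers $m_a$ can be chosen in $\exp(O(q\theta\log(2/\theta)))$ ways.

The function $\varphi*(\mu|_{\square_a})$ is supported on the cube with the same center as $\square_a$ and three times its side. After this cube is rescaled to unit size, the derivatives of order at most $2d$ are $O(m_a)$. Approximate the function within $1$ on this cube by (F7), and by zero outside it. By Cauchy–Schwarz, $\sum_a\sqrt{m_a}\lesssim q\sqrt\theta$. So the sums $u$ of these approximations form a family of size $\exp(O(q\sqrt\theta))$.

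The error $\varphi*\mu-u$ is bounded by $3^d$ almost everywhere, and its support has volume at most $3^d\theta$. By Step 1, $\|\varphi*\mu-u\|_*\lesssim\beta\sqrt\theta$.

Take $\theta$ to be a sufficiently small constant, and apply (10) to every $u$ in the family. For small $\epsilon$ the number $q$ is large, and a union bound gives one $\xi$ such that
$$\|\varphi*(p_\xi-\mu)\|_*\ge c_1\beta/2\quad\text{for all such }\mu.\tag{11}$$

**Step 4: the tests control the seminorm.** Divide each of the $q$ cubes into $\lceil\rho/\epsilon\rceil^d$ equal subcubes. Their total number $M_0$ is at most $(2/\epsilon)^d\le\epsilon^{-d-1}$. Let $Y$ consist of the centers of the subcubes on which $p_\xi=2$. The integrals of a test against $\nu$ and $p_\xi$ then differ by $O(\epsilon)$.

For any measurable $e:[2,3]\to\{\pm1\}$, the function $\int_2^3e(t)(\kappa_t*\varphi)\,dt$ is radial and vanishes outside $1\le\|x\|\le4$. It is $O(1)$-Lipschitz, because at each $x$ only an interval of length $O(\rho)$ of values $t$ contributes, each with gradient $O(1/\rho)$. Its translate to $c$ is thus a bounded multiple of a test.

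Let $\mu$ satisfy the hypothesis of the lemma. For each $c$, choose $e(t)$ to be the sign of $(\kappa_t*\varphi*(p_\xi-\mu))(c)$. This gives $\|\varphi*(p_\xi-\mu)\|_*\lesssim\epsilon$. Neither this implicit constant nor $c_1$ depends on $A_1$. For large $A_1$, the inequality in (11) therefore fails for $\mu$, so $\mu$ has more than $\theta q$ atoms. □

### F.3 Proof of Theorem 2.7

**The input.** Take $Y$ from Lemma F.2, for a sufficiently large constant $A_0$. Let $T=\lfloor\frac12\log n\rfloor$, and let $\tau>0$ be sufficiently small in terms of $n,d,r$. For $\alpha\in\{0,1\}^{k-2}$ and $i\ge0$, put
$$z_\alpha=\sum_{j=1}^{k-2}\alpha_j\tau^je_1,\qquad\pi_{\alpha,i}(x)=z_\alpha+\tau^{k+i}e_1+\tau^{k+i+1}x .$$
For $0\le i<T$, *block* $(\alpha,i)$ consists of $2^i$ copies of $\pi_{\alpha,i}(Y)$. The blocks have at most $2^{k-2}M_02^T\le n$ points in total. Add points at the origin to reach $n$, and regard each point as a constant segment. The balls $\pi_{\alpha,i}(U)$ are disjoint, and each contains only the input points of its own block.

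**Isolating a block.** Fix $(\alpha,i)$, and write $\pi=\pi_{\alpha,i}$. For $1\le j\le k-2$, let $y_j=z_{\alpha'}$, where $\alpha'$ is $\alpha$ with bit $j$ flipped. Define
$$g_0(x)=8\min\Big\{\tau^{-k-i}\|x-z_\alpha\|,\ \min_j\tau^{-j}\|x-y_j\|\Big\}.$$
This is the function of a query with $k-1$ centers, and $g_0\ge4$ on $\pi(U)$.

A block whose string first differs from $\alpha$ at bit $j$ lies within distance $O(\tau^{j+1})$ of $y_j$. A block $(\alpha,i')$ with $i'>i$ lies within distance $O(\tau^{k+i+1})$ of $z_\alpha$. So $g_0=O(\tau)$ on these blocks, and likewise at the origin. The remaining blocks $(\alpha,i')$, with $i'\le i$, have at most $2^{i+1}M_0$ points.

**Testing the block.** Given a test with data $(\psi,c)$, put $g_1(x)=\min\{g_0(x),\|\pi^{-1}(x)-c\|\}$. This uses $k$ centers. Let $h_0(t)=\min\{t,4\}^{r/2}$ and $h_1=h_0+c_3\psi$. For a small constant $c_3>0$, both are losses, since $0\le th'(t)\le rh(t)$ holds almost everywhere for each. Both are bounded by $2^r$ and equal $t^{r/2}$ near zero. So each of the four functions $h_a\circ g_{a'}$ has total loss $O(2^iM_0)$ on the input. By Lemma F.1, a coreset for $h^*$ preserves each of these losses up to $O(\epsilon2^iM_0)$.

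For every $x$ we have
$$\psi(\|\pi^{-1}(x)-c\|)=\psi(g_1(x))-\psi(g_0(x)).\tag{12}$$
Indeed, if $\|\pi^{-1}(x)-c\|<4$, then $x\in\pi(U)$ and $g_0(x)\ge4$. Otherwise $\min\{g_1(x),4\}=\min\{g_0(x),4\}$, and both sides vanish. Since $\psi=(h_1-h_0)/c_3$, the coreset preserves the sum of (12) up to $O(\epsilon2^iM_0)$. Its total weight in $\pi(U)$ is $O(2^iM_0)$, because $h_0\circ g_0=2^r$ there. These constants do not depend on $A_0$.

Restrict the coreset to $\pi(U)$, pull it back by $\pi$, and divide its weights by $2^iM_0/2$. The resulting measure satisfies the hypothesis of Lemma F.2. So each of the $2^{k-2}T$ disjoint balls contains $\Omega(\epsilon^{-2d/(d+1)})$ coreset points. □

The functions $h_a\circ g_{a'}$ used above form a uniformly equicontinuous family. The bound therefore also holds when the points are replaced by distinct, sufficiently short segments of positive length.

### F.4 Proof of Theorem 2.8

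**Upper bound.** Repeat Appendix E with $\Lambda=1$ and with the function $\eta$ from the last sentence of Lemma 2.4. It still satisfies $\eta(si^{4b})\lesssim i^{-2b}\eta(s)$. Take $s=\lceil c_0(\epsilon^{-1}\log\frac1\epsilon)^{2d/(d+2)}\rceil$. Then $s\ge1/\epsilon$, and the relative error in (8) is at most $\epsilon/3$.

**Lower bound.** Keep the notation of Section F.3, and put $q=\lfloor1/(30\epsilon)\rfloor$. For each $\alpha$ and each $0\le i<qT$, place $m_i=2^{\lfloor i/q\rfloor}$ points at $\pi_{\alpha,i}(0)$. This uses at most $2^{k-2}q2^T\le n$ points. Put the rest at the origin.

Fix $(\alpha,i)$, and let $v(x)=(\tau^{-k-i}\|x-z_\alpha\|)^r$. For $t\in\{\frac12,1,\frac32\}$, define
$$f_t(x)=\min\Big\{1,\ v(x)/t,\ \min_j\big(8\tau^{-j}\|x-y_j\|\big)^r\Big\}.$$
Each $f_t$ is a pointwise limit of functions $g_Q^r$ with $k$ centers. The constant $1$ comes from a center $c$ of weight $1/\|c\|$ that tends to infinity. So a coreset preserves the total loss of $f_t$ within a factor of $1\pm\epsilon$. By the isolation argument of Section F.3, this loss is at most $2qm_i+1\le3qm_i$.

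Where $v\le3/2$, we have $tf_t=\min\{t,v\}$. Where $v\ge3/2$, the three functions coincide. Hence $2f_1-\frac12f_{1/2}-\frac32f_{3/2}$ is nonnegative, vanishes outside the annulus $\frac12<v<\frac32$, and equals $\frac12$ at $\pi_{\alpha,i}(0)$. A coreset with no point in this annulus would give
$$m_i/2\le4\epsilon\cdot3qm_i\le2m_i/5,$$
which is false. The $2^{k-2}qT$ annuli are disjoint, so the coreset has $\Omega(2^k\epsilon^{-1}\log n)$ points. □
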